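# Range of Average Conditional Entropy for Given Minimum Probabilities of Error under Several Sources

Claude

*Autonomous unpublished manuscript*

*A channel with $n$ inputs and any finite number of outputs is known only through its minimum probabilities of error under $k$ input distributions fixed in advance. For the best choice of these distributions, we find the worst-case length of the interval left for its average conditional entropy under uniform input. It is $\log(n/k)+O(1)$ for $\log^2 n\le k\le n$, of order $\sqrt{n/k}$ for $n\le k\le n^2$, and $k^{-n/(n-1)}$ up to logarithmic factors for fixed $n$.*

One probability of error says little about the average conditional entropy. The least entropy compatible with it was found by Baladová [1] for errors up to $1/2$ and by Kovalevsky [2] in general; the greatest is given by Fano's inequality (see [3]). For $n$ equiprobable messages these bounds can be $\log n-\log\log n+O(1)$ apart.

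In [1] both quantities are functions of two separate arguments, a source $\mu$ and a channel $\nu$. This suggests keeping the channel and changing the source. We ask under how many sources the probability of error must be known in order to determine the entropy to a given accuracy. For uniform input we show that the number needed for accuracy $\varepsilon$ has the exact order $n/\varepsilon^2$, provided $n^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. Here the sources are fixed in advance and must serve for every channel. In contrast, for any one channel a single random source gives a mean error of at most 3 nats, whatever $n$ is.

The closest earlier work concerns two inputs. There, divergences are mixtures of Bayes errors over priors [4], and Reid and Williamson [5] found the best lower bounds from finitely many priors. For general $n$, the bound of [2] was refined in [6] by using the confusion matrix of one source. The mixture formula in Lemma 2 is a limiting case of a standard formula of extreme value theory (see [7]), and we do not claim it as new. Combined with the sparsification theorem of [8], it shows that $n\varepsilon^{-2}$ times a power of $\log(n/\varepsilon)$ sources suffice. We remove all the logarithms and prove a matching lower bound, valid for arbitrary sources and arbitrary ways of using the errors.\*

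> \* Several devices are borrowed. Chaining over boxes is familiar from the star discrepancy problem [9], for which the exponent 2 of $1/\varepsilon$ was recently shown to be optimal [10]. Part (IV) of the proof uses the random shifts of [11], and vectors of the kind used for cuts of sparse graphs in [12]. Part (V) follows the pairing method of [13].

We begin with the notation. Logarithms are natural. The letters $c,C$ denote positive absolute constants which may change from line to line. Put $L(t)=t\log t$ and $L(0)=0$.

(1) Let $X=\{1,\dots,n\}$, $n\ge2$. Operations on vectors and inequalities between them are coordinatewise. For $v\in\mathbb R_+^n$ put
$$|v|=\sum_xv_x,\qquad M(v)=\max_xv_x,\qquad G(v)=|v|-M(v),\qquad h(v)=L(|v|)-\sum_xL(v_x).$$
These functions are homogeneous of degree one. The letter $p$ always denotes a probability vector.

(2) A *source* $\mu$ is a probability vector on $X$, and $u$ is the uniform source. A *channel* $\nu$ is a finite family of columns $\nu_y=(\nu(y|x))_{x\in X}\in\mathbb R_+^n$ with sum $\mathbf 1=(1,\dots,1)$. The number of columns is not restricted.

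(3) The average conditional entropy and the minimum probability of error are
$$H_{\mu\nu}=\sum_yh(\mu\nu_y),\qquad f_{\mu\nu}=\sum_yG(\mu\nu_y)=1-\sum_yM(\mu\nu_y).$$

(4) For sources $\mu,\mu_1,\dots,\mu_k$ let
$$W_\mu(\mu_1,\dots,\mu_k)=\sup\{H_{\mu\nu}-H_{\mu\nu'}:\ f_{\mu_j\nu}=f_{\mu_j\nu'}\text{ for }j=1,\dots,k\}.$$
Let $\Delta_\mu(k)$ be its infimum over $\mu_1,\dots,\mu_k$. It does not increase with $k$. Our problem is to find $\Delta(n,k)=\Delta_u(k)$.

(5) Let $\tau=(\tau_x)$ have independent standard exponential coordinates. For $\theta\in\mathbb R_+^n$ put
$$N_\theta=\#\{x:\tau_x<\theta_x\},\qquad g_\theta=(N_\theta-1)_+ .$$
For $0<T\le\infty$, let $[\theta]_T$ be $\theta$ with all coordinates not exceeding $1/T$ replaced by zero.

**Lemma 1.** (i) *Let $F(p)$ be a linear function plus a linear combination of $M(w_1p),\dots,M(w_kp)$, where $w_j\in\mathbb R^n_+$. If all values $h(p)-F(p)$ lie in an interval of length $\delta$, then $\Delta_\mu(k)\le\delta$ for every $\mu$.*

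(ii) *Let $v,v'$ be integrable random vectors in $\mathbb R_+^n$ with $\mathbf Ev=\mathbf Ev'\le\lambda\mathbf 1$, and with $\mathbf EM(\mu_jv)=\mathbf EM(\mu_jv')$ for all $j$. Then*
$$W_u(\mu_1,\dots,\mu_k)\ge|\mathbf Eh(v)-\mathbf Eh(v')|/(\lambda n).$$

Proof. (i) Take $\mu_j=\mu w_j/|\mu w_j|$, omitting indices with $\mu w_j=0$. Since $\sum_yM(w_j\mu\nu_y)=|\mu w_j|(1-f_{\mu_j\nu})$, the errors determine $\sum_yF(\mu\nu_y)$. By homogeneity, $H_{\mu\nu}-\sum_yF(\mu\nu_y)$ is an average of values of $h-F$ at probability vectors.

(ii) The mean of the integrable vector $(v,h(v),M(\mu_1v),\dots,M(\mu_kv))$ is a convex combination of finitely many of its values. So we may assume that $v$ takes finitely many values $v^i$, with probabilities $\pi_i$. The columns $\pi_iv^i/\lambda$ and the column $\mathbf 1-\mathbf Ev/\lambda$ form a channel. Do the same for $v'$. The two channels have equal errors and the stated difference of entropies, q.e.d.

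**Lemma 2.** *Let $w=\min(1/\tau,T)$, $0<T\le\infty$. Then*
$$G(wp)=\int_0^\infty g_{[sp]_T}\,\frac{ds}{s^2},\qquad 0\le h(p)-\mathbf EG(wp)\le\frac nT. \tag{6}$$
*Moreover, for $\theta\le\theta'$,*
$$0\le\mathbf E(g_{\theta'}-g_\theta)\le|\theta'|\,|\theta'-\theta|. \tag{7}$$

Proof. We have $G(v)=\int_0^\infty(\#\{x:v_x>t\}-1)_+\,dt$. The substitution $t=1/s$ gives the first formula. Next,
$$\mathbf Eg_\theta=\sum_x(1-e^{-\theta_x})-(1-e^{-|\theta|}).$$
Its partial derivatives lie in $[0,|\theta|]$, which gives (7). For $T=\infty$, integration by parts and Frullani's integral give
$$\mathbf EG(p/\tau)=\sum_xp_x\int_0^\infty(e^{-sp_x}-e^{-s})\frac{ds}s=h(p).$$
By (7), a finite $T$ lowers this by at most $\int_0^\infty\sum_xp_x1\{sp_x\le1/T\}\,ds\le n/T$, q.e.d.

The next two lemmas control a sampled version of the integral in (6), for small and for large $s$ respectively.

**Lemma 3.** *Let $R(\theta)\ge0$ be a random nondecreasing function on $\mathbb R^n_+$ such that $R(0)=0$ and*
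$$\mathbf E\Lambda^{R(\theta)}\le\exp(k\Lambda|\theta|^2)\quad\text{whenever }\Lambda\ge1,\ \Lambda|\theta|\le1. \tag{8}$$
*Let $0<\eta\le1/4$, $0<T<\infty$ and $\beta\ge\max\{1,\log(n/(k\eta^2))\}$. With probability at least $6/7$, for all $p$ simultaneously,*
$$\frac1k\int_0^\eta R([sp]_T)\frac{ds}{s^2}\le C\Big(\eta+\frac{\beta T}k\Big).$$

Proof. For $i\ge0$ put $s_i=\eta4^{-i}$ and $\Lambda_i=2^{i+1}$. Consider the nonzero $\theta$ with $|\theta|\le2s_i$ whose nonzero coordinates are $2^{r_x}/T$, with integers $r_x\ge1$. By (8) and Markov's inequality, the bound
$$R(\theta)\log\Lambda_i\le5k\Lambda_is_i^2+\sum_{\theta_x>0}(8\beta\log\Lambda_i+r_x\log2) \tag{9}$$
fails with probability at most $\exp(-k\Lambda_is_i^2)\prod_{\theta_x>0}\Lambda_i^{-8\beta}2^{-r_x}$. The sum of these products over $\theta$ is at most
$$(1+\Lambda_i^{-8\beta})^n-1\le\Lambda_i^{-3}\exp(n\Lambda_i^{-5\beta}).$$
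Also $n\Lambda_i^{-5\beta}\le n4^{-\beta}8^{-i}\le k\Lambda_is_i^2$. Hence (9) holds for all $i$ and $\theta$, except with probability at most $\sum_i\Lambda_i^{-3}=1/7$.

For $s_{i+1}<s\le s_i$, round the nonzero coordinates of $[sp]_T$ up to the above form. Then (9) gives
$$R([sp]_T)\le Ck\eta^{1/2}s^{3/2}+\sum_{x:\,Tsp_x>1}\big(8\beta+1+\log_2(Tsp_x)\big).$$
Integrate against $ds/s^2$. The first term contributes at most $Ck\eta$, and the term of index $x$ at most $C\beta Tp_x$, q.e.d.

Put
$$\omega(\tau)=\max\{1,(n\min_x\tau_x)^{-1/2}\}.$$
Since $n\min_x\tau_x$ is standard exponential, $1\le\mathbf E\omega\le1+\sqrt\pi<3$. Let $\tau^1,\dots,\tau^k$ be independent, each with density $\omega/\mathbf E\omega$ relative to the law of $\tau$. Write $\mathbf E^*$ for expectation under this new law, keeping $\mathbf E$ for the law in (5). For a function $g$ of $\tau$ put
$$\operatorname{dev}g=\frac1k\sum_{j=1}^k\frac{g(\tau^j)-\mathbf Eg}{\omega(\tau^j)}.$$
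This is linear in $g$ and has mean zero.

**Lemma 4.** *Let $\varepsilon=\sqrt{n/k}\le1$, $s\ge\varepsilon$ and $\sigma=\min(s^{9/8},s^{1/2})$. Then*
$$\mathbf E^*\sup_{|\theta|\le s}|\operatorname{dev}g_\theta|\le C\varepsilon\sigma+C\varepsilon^2\log^2(es/\varepsilon).$$

Proof. For an integer $i$ put $\delta_i=s2^{-i}/n$. Suppose that
$$0\le\theta'-\theta\le\delta_i\mathbf 1,\qquad|\theta'|\le2s,\qquad m:=|\theta'-\theta|\le s,$$
and let $d=g_{\theta'}-g_\theta$. Note that $m\le s\min(1,2^{-i})$. We first prove
$$\mathbf E^*\exp\big(\lambda(d-\mathbf Ed)/\omega\big)\le\exp(C\lambda^2\sigma^22^{-i/2})\qquad(|\lambda|\le1/2). \tag{10}$$
With $\psi(t)=e^t-1-t\ge0$, the left side is at most
$$1+\mathbf E\big[\omega\,\psi(\lambda(d-\mathbf Ed)/\omega)\big]. \tag{11}$$

Let $s\ge1$. By convexity $\omega\psi(t/\omega)\le\psi(t)$, so (11) is at most $\mathbf Ee^{\lambda(d-\mathbf Ed)}$. Now
$$d=(N_{\theta'}-N_\theta)-1\{N_\theta=0<N_{\theta'}\}.$$
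The first term is a sum of independent indicators, and both terms have mean at most $m$. The Cauchy–Schwarz inequality gives $\mathbf Ee^{\lambda(d-\mathbf Ed)}\le e^{4\lambda^2m}$, and (10) follows.

Let $s\le1$. By (7), $\mathbf Ed\le2sm\le2$. Since $\psi(t)\le t^2e^{|t|}$ and $d$ is a nonnegative integer, (11) is at most
$$1+C\lambda^2\big((\mathbf Ed)^2+\mathbf E[e^{2d}1\{d\ge1\}/\omega]\big).$$
If $d\ge1$, there are distinct $x,y$ with $\theta_x\le\tau_x<\theta_x'$ and $\tau_y<\theta_y'$. In that case $1/\omega\le\min(1,\sqrt{n\theta'_x})$, and $d-1$ is at most the contribution of the other coordinates to $N_{\theta'}$. That contribution is independent of $\tau_x,\tau_y$ and has bounded exponential moments. Summing over $x,y$ and using $\sum_x\sqrt{n\theta_x'}\le n\sqrt{2s}$, we obtain
$$\mathbf E[e^{2d}1\{d\ge1\}/\omega]\le Cs\sum_x(\theta'_x-\theta_x)\min(1,\sqrt{n\theta'_x})\le Cs^2\min(1,s^{1/2}2^{-i}).$$
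The last bound also holds for $(\mathbf Ed)^2$. As $\min(1,t)\le\sqrt t$, (10) follows again.

Now let $|\theta|\le s$. Let $\theta^i$ be $\theta$ rounded down to multiples of $\delta_i$, and put $I=\lceil2\log_2(s/\varepsilon)\rceil\ge0$. The vector $\theta^i$ determines $\theta^{i-1}$, and it vanishes if $n2^i<1$. Otherwise it has at most $Q_i=\binom{n+\lfloor n2^i\rfloor}{n}$ possible values, and
$$\log(2Q_i)\le Cn(1+|i|)\min(1,2^i).$$
Apply (10) to $d_i=g_{\theta^i}-g_{\theta^{i-1}}$. The usual exponential-moment bound for a finite maximum gives
$$\mathbf E^*\max|\operatorname{dev}d_i|\le C\sigma2^{-i/4}\sqrt{\frac{\log(2Q_i)}k}+C\,\frac{\log(2Q_i)}k .$$
The sum over $-\log_2n\le i\le I$ is at most $C\varepsilon\sigma+C\varepsilon^2(1+I)^2$.

The remainder $g_\theta-g_{\theta^I}$ lies between $0$ and $d^+=g_{\theta^I+\delta_I\mathbf 1}-g_{\theta^I}$. Hence
$$|\operatorname{dev}(g_\theta-g_{\theta^I})|\le|\operatorname{dev}d^+|+\mathbf Ed^+.$$
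The function $d^+$ obeys the same maximal estimate as $d_I$. By (7), $\mathbf Ed^+\le2s^22^{-I}\le2\varepsilon^2$, q.e.d.

**Theorem.** *Let $n\ge2$.*

(a) *For $1\le k\le n$ and $\ell=\log(en/k)$,*
$$\log\frac n{k+\ell^2}-C\le\Delta(n,k)\le\log\frac nk+C.$$
*In particular, $\Delta(n,k)=\log(n/k)+O(1)$ for $\log^2n\le k\le n$.*

(b) *For $n\le k\le n^2$,*
$$c\sqrt{n/k}\le\Delta(n,k)\le C\sqrt{n/k}.$$
*The upper bound holds for all $k\ge n$.*

(c) *For $k\ge2$, with positive constants depending only on $n$,*
$$c_nk^{-n/(n-1)}\le\Delta(n,k)\le C_nk^{-n/(n-1)}(\log k)^{n+1/2}.$$

*All three upper bounds hold for $\Delta_\mu(k)$ with an arbitrary source $\mu$.*

Proof. (I) *The upper bound in* (a). The inequality $h\ge-\log M$ and Fano's inequality give
$$1+\log\log n\le h(p)+M(p)\log n\le\log n+\log2.$$
By Lemma 1(i), this settles the case $k\le C\log n$. For the other $k$ it suffices to obtain the bound with $2k$ sources, since $k$ may then be replaced by $\lfloor k/2\rfloor$.

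Throw balls $(x,i)$, where $x\in X$ and $i=1,2,\dots$, independently and uniformly into $k$ bins. Let $B(\theta)=\{(x,i):i<k\theta_x\}$. Let $R(\theta)$ be the number of these balls minus the number of bins they occupy. There are at most $k|\theta|$ such balls, and each meets an earlier one with conditional probability at most $|\theta|$. So (8) holds.

Put $D=\lceil A\ell\rceil$, $T=k/D$ and $\beta=\ell+2\log(1/\eta)$. Choose first a small absolute constant $\eta$, and then a large absolute constant $A$. By Lemma 3, the balls can be placed so that
$$\frac1k\int_0^\eta R([sp]_T)\frac{ds}{s^2}\le\frac14\quad\text{for all }p. \tag{12}$$
Let $K=\lfloor\eta T/2\rfloor$. If $K=0$, then $k\le C\log n$. So assume $K\ge1$, whence $K\ge\eta T/4$.

Let $w_j(x)$ be the largest value of $\min(k/i,T)$ over the balls $(x,i)$ in bin $j$, or zero if there is none. Put $F_1(p)=k^{-1}\sum_jM(w_jp)$. We have $M(w_jp)>1/s$ exactly when $B([sp]_T)$ occupies bin $j$. Therefore
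$$F_1(p)=\frac1k\int_0^\infty\big(\#B([sp]_T)-R([sp]_T)\big)\frac{ds}{s^2}.$$
The part $s>\eta$ contributes at most $1/\eta$. On $s\le\eta$ we use (12), and replace $\#B([sp]_T)$ by $k|[sp]_T|$ at a cost of at most $\sum_xTp_x/k\le1$. Thus $F_1(p)=\sum_xp_x\log_+(\eta Tp_x)+O(1)$, and
$$h(p)+F_1(p)=\Phi(p)+O(1),\qquad\text{where }\Phi(p)=\sum_xp_x\log\max(1/p_x,T). \tag{13}$$

For $S\subset X$ let $\Gamma(S)$ be the number of bins occupied by $S\times\{1,\dots,D\}$. Suppose $1\le t=\#S\le K$. Apply (12) to the uniform $p$ on $S$, keeping only $t/T<s<2t/T$. On this interval $R([sp]_T)\ge Dt-\Gamma(S)$, so $\Gamma(S)\ge Dt/2$. Since also $\Gamma(S)\le\min(D\#S,k)$, every $S$ satisfies
$$\tfrac12D\min(\#S,K)\le\Gamma(S)\le(4/\eta)D\min(\#S,K).$$
Let $w'_j(x)$ indicate that bin $j$ contains a ball $(x,i)$ with $i\le D$, and put
$$F_2(p)=\frac{\eta\ell}{4D}\sum_jM(w_j'p).$$
Let $a$ be the sum of the $K$ largest coordinates of $p$. Integration over the level sets of $p$ gives $c\ell a\le F_2(p)\le\ell a$.

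The other coordinates of $p$ are at most $a/K$. Hence $\Phi\ge\log K+(1-a)\log(1/a)$, and
$$\Phi+F_2\ge\log K+\log(1/a)-1+c\ell a\ge\log(cK\ell)\ge\log k-C.$$
Jensen's inequality, applied to the two groups of coordinates, gives
$$\Phi\le a\log\Big(T+\frac Ka\Big)+(1-a)\log\Big(T+\frac n{1-a}\Big)\le a\log T+(1-a)\log n+2.$$
Since $\log T+\ell\le\log n+1$, we get $\Phi+F_2\le\log n+3$. By (13), $h+F_1+F_2$ ranges in an interval of length $\log(n/k)+C$. Lemma 1(i) applies.

(II) *The lower bound in* (a). We may assume that $\ell$ exceeds a large absolute constant. Given $\mu_1,\dots,\mu_k$, order $X$ for each $j$ by decreasing $\mu_j$, breaking ties arbitrarily. Say that $S$ *dominates* $x$ if, in each of the $k$ orders, $S$ contains $x$ or an earlier point.

Let $U\subset X$ have $N\ge n/\ell$ points, and put $r=4k/\ell$. Include each point of $U$ in $S$ independently with probability $1-e^{-r/N}$. Increasing events under a product measure are positively correlated (Harris [14]). So a point with ranks $i_1,\dots,i_k$ in $U$ is dominated with probability at least $\prod_j(1-e^{-ri_j/N})$. By the inequality of arithmetic and geometric means, the expected dominated fraction of $U$ is at least
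$$\exp\Big(\frac kN\sum_{i=1}^N\log(1-e^{-ri/N})\Big)\ge\exp\Big(-\frac{\pi^2k}{6r}\Big)\ge e^{-\ell/2}.$$

Put $m=\lceil2r+\ell\rceil$ and $t=\lceil\ell\rceil m\le16k+4\ell^2$. Since $\mathbf Ee^{\#S}\le e^{2r}$, the probability of $\#S>m$ is at most $e^{-\ell}$. Thus some set of at most $m$ points dominates at least
$$N(e^{-\ell/2}-e^{-\ell})\ge ke^{\ell/2-1}/(2\ell)\ge t$$
points of $U$, its own points included. Enlarging it if necessary, we find $S\subset S'\subset U$ with $\#S=m$, $\#S'=t$, and $\max_S\mu_j=\max_{S'}\mu_j$ for all $j$.

Set aside one maximizing point of each $\mu_j$. From the rest, remove such sets $S_i'\supset S_i$ successively until fewer than $n/\ell$ points remain. Let $\nu'$ be the deterministic channel whose cells are the $S'_i$ and the complement of their union. Define $\nu$ in the same way from the $S_i$. Both complements contain the points set aside. Hence $f_{\mu_j\nu}=f_{\mu_j\nu'}$ for all $j$.

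The last cell of $\nu'$ has at most $k+n/\ell\le2n/\ell$ points, so
$$H_{u\nu'}\le\log t+(2/\ell)\log(n/t)\le\log t+2.$$
The $S_i$ cover a fraction $\delta\le1/\ell$ of $X$, and $\log(n/m)\le2\ell$. So
$$H_{u\nu}=\log n-\delta\log(n/m)+L(1-\delta)\ge\log n-3.$$
The difference is at least $\log(n/t)-5$, as required.

(III) *The upper bound in* (b). Put $\varepsilon=\sqrt{n/k}$. Part (I) gives $\Delta_\mu(n)\le C$, so we may assume $\varepsilon\le1/4$. Take the sample of Lemma 4. Put $T=n/\varepsilon$, $\omega_j=\omega(\tau^j)$, $w_j=\min(1/\tau^j,T)$, and
$$Z=\frac1k\sum_j\frac1{\omega_j},\qquad F(p)=\frac1{kZ}\sum_j\frac{G(w_jp)}{\omega_j}.$$
This $F$ has the form required in Lemma 1(i). By (6),
$$|F(p)-h(p)|\le\varepsilon+\frac1Z\int_0^\infty|\operatorname{dev}g_{[sp]_T}|\frac{ds}{s^2}. \tag{14}$$
Since $Z\le1$ and $\mathbf E^*Z\ge1/3$, we have $Z\ge1/9$ with probability at least $1/4$.

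The bound of Lemma 4 has integral at most $C\varepsilon$ against $ds/s^2$ on $s\ge\varepsilon$. By Markov's inequality, this part of the integral in (14) is at most $C\varepsilon$ for all $p$, except with probability at most $1/20$.

For $|\theta|\le s\le\varepsilon$ we have $|\operatorname{dev}g_\theta|\le R(\theta)/k+s^2$, where now $R(\theta)=\sum_jg_\theta(\tau^j)/\omega_j$. If $\Lambda\ge1$ and $\Lambda|\theta|\le1$, then convexity gives
$$\mathbf E^*\Lambda^{g_\theta/\omega}\le1+\mathbf E[\omega(\Lambda^{g_\theta/\omega}-1)]\le\mathbf E\Lambda^{g_\theta}\le1+\sum_{r\ge2}\frac{\Lambda^{r-1}|\theta|^r}{r!}\le1+\Lambda|\theta|^2.$$
So $R$ satisfies (8). Lemma 3 with $\eta=\varepsilon$ and $\beta=1$ bounds the part $s\le\varepsilon$ by $C\varepsilon$, except with probability at most $1/7$.

As $1/4>1/20+1/7$, some sample has all three properties. For it, $|F-h|\le C\varepsilon$.

(IV) *The lower bound in* (b). Fix $\mu_1,\dots,\mu_k$, and put $\varepsilon=\sqrt{n/k}$. We construct two random columns which agree in law on the few coordinates that matter to any one source, but have different correlations elsewhere.

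Let $b_x\ge1$ be independent, with $\Pr(b_x>t)=t^{-2}$ for $t\ge1$. Thus $\mathbf Eb_x=2$. Define $\kappa>1$ by $1-\kappa^{-2}=q=1/50$, and put
$$S_j=\{x:\kappa\mu_j(x)b_x\ge M(\mu_jb)\}.$$
For every $v$ with $b\le v\le\kappa b$, the maximum $M(\mu_jv)$ is attained in $S_j$.

We claim that $\Pr(\#S_j\ge r+1)\le q^r$. Among the positive numbers $\mu_j(x)b_x$, condition on the set of indices of the $r$ largest and on the values of all the others. Let $t$ be the largest of the others. The $r$ largest are then independent, each conditioned to exceed $t$. Each is at most $\kappa t$ with probability at most $q$. This proves the claim.

Join two points of $X$ if they lie in a common $S_j$. The expected number of edges is at most $k\sum_{r\ge1}rq^r<k/48$. So, with probability at least $1/4$, there are at most $k/24$ edges and $|b|\le8n$. Call such $b$ *good*.

For good $b$, let $U$ be the set of points of degree at most $k/n$. Then $\#U\ge11n/12$, and in particular $\#U\ge2$. Since $k\le n^2$, the number of ordered pairs of distinct nonadjacent points of $U$ is at least
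$$(\#U)^2/2-k/12\ge n^2/3.$$
Let $A$ be the adjacency matrix of the graph induced on $U$, extended by zeros. With $I$ the identity matrix, the matrices
$$(I+\varepsilon A)^2,\qquad(I-\varepsilon A)^2+4\varepsilon\mathbf 1_U\mathbf 1_U^{\top}$$
are positive semidefinite, with diagonal entries at most $6$. Raise their diagonal entries to $6$, and call the results $\Sigma_0,\Sigma_1$. Then $\Sigma_1-\Sigma_0$ equals $4\varepsilon$ on the pairs just counted and vanishes elsewhere. If $b$ is not good, put $\Sigma_0=\Sigma_1=6I$.

Given $b$, let $z^i$ be centred Gaussian with covariance $\Sigma_i$, for $i=0,1$. Put $v_x^i=b_x\varphi(z_x^i)$, where $\varphi-1$ is $\kappa-1$ times the standard normal distribution function. The two covariances agree on the diagonal and on each $S_j\times S_j$. Consequently
$$\mathbf Ev^0=\mathbf Ev^1\le2\kappa\mathbf 1,\qquad\mathbf EM(\mu_jv^0)=\mathbf EM(\mu_jv^1),\qquad\mathbf EL(v_x^0)=\mathbf EL(v^1_x)<\infty.$$

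Fix a good $b$, and let $\Psi(z)=L(\sum_xb_x\varphi(z_x))$. This function is smooth with bounded derivatives. For $x\ne y$,
$$\partial_x\partial_y\Psi=\frac{b_xb_y\varphi'(z_x)\varphi'(z_y)}{\sum_ib_i\varphi(z_i)}\ge\frac{\varphi'(z_x)\varphi'(z_y)}{8\kappa n}.$$
Let $z^t$ be centred Gaussian with covariance $(1-t)\Sigma_0+t\Sigma_1$. By Chebyshev's inequality, $|z^t_x|,|z^t_y|\le5$ with probability above $1/2$. Hence $\mathbf E\partial_x\partial_y\Psi(z^t)\ge c/n$. The Gaussian interpolation formula gives
$$\mathbf E\Psi(z^1)-\mathbf E\Psi(z^0)=\frac12\int_0^1\sum_{x,y}(\Sigma_1-\Sigma_0)_{xy}\,\mathbf E\partial_x\partial_y\Psi(z^t)\,dt\ge c\varepsilon n.$$
For other $b$ the difference is zero. Therefore $\mathbf Eh(v^1)-\mathbf Eh(v^0)\ge c\varepsilon n$, and Lemma 1(ii) applies.

(V) *The upper bound in* (c). In this part and the next, constants may depend on $n$. Here we may assume that $k$ is large.

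For a matrix $A$, let $\gamma_2(A)$ be the minimum, over factorizations $A=BB'$, of the largest Euclidean row norm of $B$ times the largest Euclidean column norm of $B'$. We use the following facts from [15]:

- $\gamma_2$ is a norm. It does not increase on passing to submatrices and is multiplicative under Kronecker products. Hence it is submultiplicative under entrywise products.
- The triangular matrix of ones of order $N\ge2$ has $\gamma_2=O(\log N)$.
- If $A$ has $r\ge2$ rows, some sign vector $\chi$ satisfies $\|A\chi\|_\infty\le C\gamma_2(A)\sqrt{\log r}$.

Apply Lemma 2 with $T=k^2$. Put $m=\mathbf EM(w)\le n(1+\log T)$, and round $w/M(w)$ up to the grid of mesh $k^{-2}$. Within $O(k^{-2}\log k)$, the function $h(p)$ is then a linear function minus
$$\sum_{i=1}^N\alpha_iM(w_ip),\qquad N\le k^{2n},\quad\alpha_i>0,\quad\sum_i\alpha_i=m. \tag{15}$$
Here each $w_i$ has positive coordinates and $M(w_i)=1$.

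We reduce $N$ to at most $k$ while preserving $m$. Sums of the form (15) are $m$-Lipschitz in $p$. So it suffices to control the change on a $k^{-2}$-dense set $\Pi$ of positive probability vectors, with $\#\Pi\le k^C$.

Let $N>k$. At least $N/2$ terms have $\alpha_i\le2m/N$. The set $\{w\ge0:M(w)=1\}$ can be cut into at most $N/4$ pieces of diameter at most $\rho=CN^{-1/(n-1)}$. Among these terms we can therefore form at least $N/8$ disjoint pairs $(w,w')$, each within one piece. Let $\alpha$ denote the smaller coefficient of a pair.

Form the matrix $A$ with rows $p\in\Pi$, one column for each pair, and entries
$$\alpha\big(M(wp)-M(w'p)\big)=\int_0^1\sum_x\alpha(w_x-w'_x)\,p_x\,1\{x\text{ is the first maximizer of }w^tp\}\,dt,$$
where $w^t=tw+(1-t)w'$. The indicator is a product of $n-1$ comparisons between $w_x^t/w^t_y$ and $p_y/p_x$. The matrix of each comparison is a submatrix of a triangular matrix of order $N+1$, up to repetition and permutation of rows and columns. Hence
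$$\gamma_2(A)\le C(m/N)\rho(\log k)^{n-1},$$
and there are signs with $\|A\chi\|_\infty\le CN^{-n/(n-1)}(\log k)^{n+1/2}$.

In each pair move the weight $\alpha$ from one term to the other, in the direction given by its sign. This changes (15) on $\Pi$ by $A\chi$. After reversing all signs if necessary, at least half the pairs lose a term, so $N$ falls by at least $N/16$. Repeat until $N\le k$. The errors are bounded by a geometric series with sum at most $Ck^{-n/(n-1)}(\log k)^{n+1/2}$. Lemma 1(i) applies.

(VI) *The lower bound in* (c). Fix $\mu_1,\dots,\mu_k$, and put $\delta=\frac14k^{-1/(n-1)}$. For $t\in[0,1]^{n-1}\times\{0\}$ consider the box $\prod_x[e^{t_x},e^{t_x+\delta}]$.

On this box $M(\mu_jv)$ is independent of at least one coordinate of $v$, unless $\mu_j$ is positive and
$$|t_x+\log\mu_j(x)-\log\mu_j(n)|\le\delta\quad\text{for all }x<n.$$
The exceptional $t$ have total volume at most $k(2\delta)^{n-1}<1$. Choose $t$ outside them.

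Colour the vertices of the box alternately, and let $v,v'$ be uniform on the two colour classes. A function independent of some coordinate has equal means at $v$ and $v'$. This applies to each $M(\mu_jv)$, $v_x$ and $L(v_x)$. Thus $|\mathbf Eh(v)-\mathbf Eh(v')|$ is $2^{1-n}$ times the absolute value of the integral of $L^{(n)}(|v|)$ over the box. Since $L^{(n)}(s)=(-1)^n(n-2)!\,s^{1-n}$, it is at least $c\delta^n$. Lemma 1(ii) with $\lambda=e^2$ completes the proof, q.e.d.

**Corollary.** (i) *There is an absolute $\varepsilon_0>0$ such that, for $n^{-1/2}\le\varepsilon\le\varepsilon_0$, the least $k$ with $\Delta(n,k)\le\varepsilon$ lies between $cn/\varepsilon^2$ and $Cn/\varepsilon^2$.*

(ii) *Fix any source $\mu$ and any channel $\nu$. Let $\tau^1,\dots,\tau^k$ be independent with the law in (5). Put $Z_j=|\mu/\tau^j|$ and $\mu_j=\mu/(Z_j\tau^j)$. Then, for every $n$,*
$$\mathbf E\Big|\frac1k\sum_{j=1}^kZ_jf_{\mu_j\nu}-H_{\mu\nu}\Big|\le\frac{3+\frac12\log k}{\sqrt k}.$$

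Proof. Assertion (i) follows from part (b) and monotonicity in $k$.

For (ii), we have $Z_jf_{\mu_j\nu}=\sum_yG(\mu\nu_y/\tau^j)$. By homogeneity it suffices to treat one posterior distribution $p$. Put $N=N_{sp}$. Both $2g_{sp}$ and $g_{sp}^2$ are at most $N(N-1)$, whose mean is at most $s^2$. Also $\operatorname{Var}g_{sp}\le\operatorname{Var}N\le s$. So the average of $k$ copies of $g_{sp}$ has mean absolute deviation at most
$$\min\big(s^2,\ s/\sqrt k,\ \sqrt{s/k}\big).$$
Integration against $ds/s^2$, together with (6) for $T=\infty$, gives the bound, q.e.d.

The Theorem leaves an additive gap of $O(\log\log n)$ for $k<\log^2n$, and a logarithmic factor in (c). It does not determine $\Delta(n,k)$ uniformly in $n$ for $k>n^2$. The lower bounds do not cover sources chosen after earlier errors have been observed.
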